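\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\srf}{\mathrm{SRF}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{One extra sample per cluster: the exact threshold for generic decimation patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few frequency samples a decimation scheme needs in order to resolve $n$ spikes which form $\zeta$ clusters. The decimated Prony method dilates $2n$ equispaced frequencies to the bandwidth $\Omega$, and removes the resulting aliasing by solving on the order of $\Omega$ sub-problems. We show that a single dilation of almost any pattern of $2n+\zeta$ real frequencies attains the min-max rates of the whole band, provided that the distances between clusters are of order $1/\Omega$ and the super-resolution factor exceeds a threshold depending on $\Omega$. For almost every pattern with one frequency fewer and all large $\Omega$, two different clustered signals have identical samples. Without any clustering assumption, we prove that the least number of Fourier samples, at real frequencies, which determine every $n$-spike signal in $\R^d$ is exactly $(d+2)n$. These results concern the number of samples, and we give no efficient decoder.
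\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} super-resolution (SR) seeks the complex amplitudes $\alpha_j$ and the nodes $x_j\in[-\frac12,\frac12]$ of a signal $f=\sum_{j=1}^n\alpha_j\delta(x-x_j)$, given a function $g$ with
\begin{equation}\label{eq:data}
|g(\omega)-\hat f(\omega)|\le\epsilon\quad(|\omega|\le\Omega),\qquad
\hat f(\omega)=\sum_{j=1}^n\alpha_j\ee(x_j\omega),\qquad \ee(t):=e^{2\pi\ii t}.
\end{equation}
The problem is hardest when some nodes form clusters much narrower than $1/\Omega$. The best possible error rates in this regime were found in \cite{BGY} by \emph{decimation}: one keeps only the samples $g(\lambda k)$, $0\le k<2n$, with $\lambda$ of order $\Omega$.

Decimation has two side effects. The nodes become known only modulo $1/\lambda$, and distant nodes may collide. The decimated Prony method (DPM) of Katz, Diab and Batenkov \cite{KDB} treats both by letting $O(\Omega)$ values of $\lambda$ vote. They prove its optimality for a single cluster, under a genericity assumption. The refinement in \cite{Diab} also scans $O(\Omega)$ values. Cuyt and Lee \cite{CL} remove the aliasing with $n$ additional shifted samples when no nodes collide, and take further batches of samples when some do. General identifiability theorems \cite{Sontag,Amir} require about twice as many generic samples as there are real parameters, here about $6n$, and do not address clusters. None of these works determines how many samples decimation really needs.

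In this work we allow an arbitrary finite pattern of real frequencies in place of $\{0,\dots,2n-1\}$, and dilate it once. For generic patterns the answer is Prony's $2n$ samples plus \emph{one sample per cluster}. Thus, for sufficiently tight clusters, the $O(n\Omega)$ samples of DPM can be replaced by $2n+1$ samples for one cluster, and by at most $3n$ for any number of clusters. We also show that no special pattern saves more than one further sample, and that none saves any if $\zeta=1$ or $n-\zeta$ is even. The same proofs give the exact number of samples needed for uniqueness in $\R^d$.

\section{Towards minimal patterns}\label{sec:towards}

The integers $1\le\zeta\le n$ are fixed throughout. Nodes are listed in increasing order, $\Delta$ is their minimal separation, and $\srf:=(\Omega\Delta)^{-1}$ is the super-resolution factor. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $\Omega,\Delta,\epsilon$.

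\begin{defn}[\cite{BGY}]
For a set $U$ of signals with $n$ nodes, the \textbf{min-max error} of the $j$th node is
\[
\Lambda^{x,j}_{\epsilon,U,\Omega}=\inf_{\mathcal A}\ \sup_{f\in U}\ \sup_{g}\ |x_j-\tilde x_j|.
\]
Here $g$ ranges over the functions satisfying \eqref{eq:data}, and $\mathcal A$ over all maps $g\mapsto\{\tilde\alpha_j,\tilde x_j\}$. The amplitude error $\Lambda^{\alpha,j}_{\epsilon,U,\Omega}$ is defined likewise.
\end{defn}

\begin{thm}[{\cite[Thm.~2.10]{BGY}}]\label{thm:BGY}
Let $U$ consist of the signals with $|\alpha_j|\asymp1$ in which $\ell\ge2$ nodes have mutual distances $\asymp\Delta$, and all other distances are comparable to each other and exceed a large multiple of $1/\Omega$. Let $\srf\gtrsim1$ and $\epsilon\lesssim\srf^{1-2\ell}$. The largest min-max errors in the cluster are $\asymp\srf^{2\ell-2}\epsilon/\Omega$ for the nodes and $\asymp\srf^{2\ell-1}\epsilon$ for the amplitudes. Outside the cluster they are $\asymp\epsilon/\Omega$ and $\asymp\epsilon$.
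\end{thm}

These rates allow an algorithm to read the whole band. We look for finite sets of samples which carry the same information, however tight the clusters are. Let $\mathcal S(n,\zeta,h)$ be the set of signals with at most $n$ nodes in $[-\frac12,\frac12]$ whose support can be covered by $\zeta$ intervals of length $h$. No lower bound on $\Delta$ is imposed.

\begin{defn}\label{def:lossless}
A \textbf{pattern} is a finite set $W\subset[-1,1]$. Its samples at bandwidth $\Omega$ are $g(\Omega w)$, $w\in W$. The pattern is \textbf{lossless} for $(n,\zeta)$ if for every $\Omega>0$ there are $C(\Omega),h(\Omega)>0$ such that
\begin{equation}\label{eq:lossless}
\max_{|\omega|\le\Omega}|\hat f_1(\omega)-\hat f_2(\omega)|\le C(\Omega)\max_{w\in W}|\hat f_1(\Omega w)-\hat f_2(\Omega w)|
\quad\text{for all } f_1,f_2\in\mathcal S(n,\zeta,h(\Omega)).
\end{equation}
\end{defn}

Thus a lossless pattern has neither aliasing nor collisions on these signals, at any dilation. An arithmetic progression is never lossless. The phrase ``almost every pattern of $N$ points'' refers to Lebesgue measure on $[-1,1]^N$.

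As the clusters shrink, the differences in \eqref{eq:lossless} degenerate to the following objects.

\begin{defn}
An \textbf{exponential polynomial of type} $(m,k)$ is a nonzero function
$F(w)=\sum_jP_j(w)\ee(x_j\cdot w)$
with at most $k$ distinct nodes $x_j\in\R^d$ and nonzero complex polynomials $P_j$ satisfying $\sum_j(\deg P_j+1)\le m$. When $d\ge2$ we allow only constant $P_j$.
\end{defn}

The question becomes how many real zeros of an exponential polynomial of type $(2n,2\zeta)$ can be prescribed. A parameter count suggests the answer. Up to a constant factor and a shift of the nodes, there are $4n+2\zeta-3$ real parameters, and a zero should cost two of them. The real-valued functions
\begin{equation}\label{eq:real}
\re\sum_{j=1}^{\zeta}P_j(w)\ee(x_j\cdot w),\qquad \deg P_j<\ell_j,\quad \ell_1+\dots+\ell_\zeta=n,
\end{equation}
have $2n+\zeta-1$ parameters up to scale, and for them a zero costs only one. This points to the threshold $2n+\zeta$, but it leaves two tasks:
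\begin{enumerate}
\item show that no larger family has zeros as cheap as those of \eqref{eq:real};
\item show that the equations for \eqref{eq:real} have solutions with \emph{real} nodes.
\end{enumerate}

For the first task we use Ax's functional form of Schanuel's conjecture \cite{Ax}. Schanuel's conjecture itself was applied to common zeros of exponential polynomials in \cite{DMT}. For the second task, when the pattern is arbitrary, we use a characteristic class obstruction of the kind known for $k$-regular maps \cite{CH}. We compute it through odd-degree field extensions, as in the algebraic proofs of the Borsuk--Ulam theorem \cite[Ch.~4]{Pfister}.

\section{Lossless decimation patterns}\label{sec:main}

Our main result gives the size of a lossless pattern. All proofs are in the Appendix.

\begin{thm}\label{thm:main}
Let $1\le\zeta\le n$.
\begin{enumerate}
\item[(a)] Almost every pattern of $2n+\zeta$ points is lossless for $(n,\zeta)$.
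\item[(b)] Almost every pattern of $2n+\zeta-1$ points is not lossless for $(n,\zeta)$.
\item[(c)] If $\zeta=1$ or $n-\zeta$ is even, every lossless pattern has at least $2n+\zeta$ points. In the remaining cases it has at least $2n+\zeta-1$ points.
\end{enumerate}
\end{thm}

The constant in \eqref{eq:lossless} may grow with $\Omega$. In the clustered configurations of \cite[Def.~2]{KDB}, where distances between clusters are of order $1/\Omega$, this growth does not enter the error bounds.

\begin{thm}\label{thm:rates}
Let $W$ be lossless for $(n,\zeta)$ and let $R>0$. There is a constant $C_*$ independent of $\Omega$, and for every $\Omega$ there are $c_\Omega,h_\Omega>0$, such that the following holds. Let $U\subset\mathcal S(n,\zeta,h_\Omega)$ be a set of signals with $n$ nodes, each satisfying $x_n-x_1\le R/\Omega$ and
\begin{equation}\label{eq:noise}
\epsilon\le c_\Omega\max_j|\alpha_j|\prod_{k\ne j}\Omega|x_j-x_k|.
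\end{equation}
Let $g$ satisfy \eqref{eq:data} for some $f\in U$. Then every $\tilde f\in U$ which fits the samples $g(\Omega w)$, $w\in W$, to within $\epsilon$ satisfies
\[
|x_j-\tilde x_j|\le2\Lambda^{x,j}_{C_*\epsilon,U,\Omega},\qquad
|\alpha_j-\tilde\alpha_j|\le2\Lambda^{\alpha,j}_{C_*\epsilon,U,\Omega}\qquad(1\le j\le n).
\]
\end{thm}

\begin{remark}\label{rem:rates}
Suppose that $|\alpha_j|\gtrsim1$, and that the clusters have width $\lesssim\Delta$, lie $\asymp1/\Omega$ apart and contain at most $\ell$ nodes each. Then the maximum in \eqref{eq:noise} is $\gtrsim\srf^{1-\ell}$. Hence the usual noise condition $\epsilon\lesssim\srf^{1-2\ell}$ implies the hypotheses of Theorem~\ref{thm:rates} once $\srf$ exceeds a threshold depending on $\Omega$. In this regime $3n-\ell+1$ generic samples attain the rates of Theorem~\ref{thm:BGY}, with constants independent of $\Omega$ and $\Delta$.
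\end{remark}

With one sample fewer, a generic pattern fails even without noise.

\begin{thm}\label{thm:fail}
Let $\ell_1,\dots,\ell_\zeta\ge1$ have sum $n$, and let $D\ge1$. For almost every pattern $W$ of $2n+\zeta-1$ points there are $R,S_0$ with the following property. Whenever $\Omega\ge2R$ and $(\Omega\Delta)^{-1}\ge S_0$, there is a signal $f$ such that:
\begin{enumerate}
\item[(a)] its $j$th cluster consists of $\ell_j$ nodes with spacing $\Delta$, all nodes lie in $[D/\Omega,R/\Omega]$, and different clusters are at least $D/\Omega$ apart;
\item[(b)] the amplitudes in the $j$th cluster have modulus $\asymp(\Omega\Delta)^{\min_k\ell_k-\ell_j}$;
\item[(c)] $f$ and its mirror image $-\sum_j\bar\alpha_j\delta(x+x_j)$ have the same samples on $\Omega W$.
\end{enumerate}
\end{thm}

When the clusters have equal sizes, all these amplitudes are $\asymp1$. In the other cases they are bounded below but not above.

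Finally, we drop the clusters and allow any dimension.

\begin{thm}\label{thm:dim}
Let $d,n\ge1$. For almost every choice of $(d+2)n$ frequencies in $\R^d$, the Fourier samples at these frequencies determine every signal with complex amplitudes and at most $n$ nodes in $\R^d$. No set of $(d+2)n-1$ frequencies has this property.
\end{thm}

\begin{remark}
Diederichs, Kolountzakis and Papageorgiou \cite{DKP} ask whether the number of samples can be brought close to the number $(d+2)n$ of real parameters. They work on the torus and obtain $O(n\log^{d-1}n)$ integer frequencies. Theorem~\ref{thm:dim} answers the Euclidean form of their question exactly. It gives no upper bound for integer frequencies. Its lower bound needs the nodes to be unrestricted: on a bounded interval, Prony's $2n$ samples at the Nyquist spacing suffice.
\end{remark}

\section{Discussion}

Three questions remain open. First, Theorem~\ref{thm:rates} uses a search for a consistent signal, as in \cite{BGY}, and $c_\Omega,h_\Omega$ come from compactness. We have neither a fast decoder nor explicit values for these thresholds. Second, if $\zeta\ge2$ and $n-\zeta$ is odd, we have not excluded exceptional lossless patterns of $2n+\zeta-1$ points. Third, our lower bounds for signals on $[-\frac12,\frac12]$ concern dilations of a fixed pattern. They do not cover adaptive sampling or patterns redesigned for each $\Omega$.

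\appendix

In Propositions~\ref{prop:upper} and~\ref{prop:lower}, either $d=1$, or $d\ge2$ and $\zeta=n$.

\subsection{Zeros at generic points}

We write $\td$ for transcendence degree, over $\C$ unless another field is indicated. Let $\K$ be the fraction field of the complex-valued real-analytic functions on a ball. Ax's theorem \cite[Thm.~3]{Ax} states that if analytic functions $y_1,\dots,y_s$ are $\Q$-linearly independent modulo constants, then
\begin{equation}\label{eq:Ax}
\td\C\big(y_1,\dots,y_s,\ee(y_1),\dots,\ee(y_s)\big)\ge s+\varrho,
\end{equation}
where $\varrho$ is the rank over $\K$ of their Jacobian matrix. We also need a fact about polytopes.

\begin{lem}\label{lem:poly}
Let $\Pi$ be a polytope of dimension $r$ with fewer than $2r$ vertices. Then every common Minkowski summand of $\Pi$ and $-\Pi$ is a point.
\end{lem}

\begin{proof}
It is known that every summand of $\Pi$ has the form $\lambda\Pi+a$ with $\lambda\ge0$ (Kallay; see \cite{PY}). We recall the argument. Passing to a summand multiplies each edge vector by a nonnegative factor, and the three edges of a triangle receive the same factor. So all factors agree if $\Pi$ is a pyramid. Otherwise $r\ge3$, and each facet misses at least two vertices, so it has fewer than $2(r-1)$ vertices. By induction the factors agree on each facet, and adjacent facets share an edge.

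A common summand other than a point would therefore make $\Pi$ centrally symmetric. But a centrally symmetric polytope of dimension $r$ has at least $2r$ vertices.
\end{proof}

\begin{prop}\label{prop:upper}
Let $N=2n+d\zeta$. For almost every $(w_1,\dots,w_N)\in(\R^d)^N$, no exponential polynomial of type $(2n,2\zeta)$ vanishes at all the $w_i$.
\end{prop}

\begin{proof}
Suppose the contrary. We may fix the number $k\le2\zeta$ of nodes and the degrees of the $P_j$, and normalize so that $x_1=0$ and $P_1$ is monic. The equations $F(w_i)=0$ define a real-analytic set of pairs (parameters of $F$, points $w_i$). This set is a countable union of analytic manifolds \cite{BM}. By Sard's theorem, the projection of one of them to $(\R^d)^N$ is a submersion somewhere, and so has an analytic local section.

We may thus regard the nodes and the coefficients as analytic functions of $(w_1,\dots,w_N)$ on a ball, with $F(w_i)=0$ in $\K$ for every $i$. The nodes are real-valued.

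\emph{Step 1: a transcendence count.} Let $M\subset\K^d$ be the additive group generated by the nodes. It is free, of rank $r\le2\zeta-1$. Put
\[
\mathcal V_i=\C+\operatorname{span}_\Q\{w_l\cdot\mu:\ l\le i,\ \mu\in M\},\qquad
M_i=\{\mu\in M:\ w_i\cdot\mu\in\mathcal V_{i-1}\}.
\]
The group $M/M_i$ is torsion-free, so $M_i$ is a direct summand of $M$. Let $r_i$ be the rank of $M/M_i$. It equals $\dim_\Q\mathcal V_i/\mathcal V_{i-1}$.

We use two base fields $E_0$. The \emph{small} one is generated over $\C$ by the coordinates of the nodes and the coefficients of the $P_j$, and has $\td E_0\le dr+2n-1$. The \emph{large} one also contains the complex conjugates of the coefficients, and has $\td E_0\le dr+4n-2$. For either choice, let $E_i$ be generated over $E_{i-1}$ by the coordinates of $w_i$ and all $\ee(w_i\cdot\mu)$, $\mu\in M$. Define
\[
a_i=d-\td\big(E_{i-1}(w_i)/E_{i-1}\big),\qquad b_i=r_i-\td\big(E_i/E_{i-1}(w_i)\big).
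\]
For $\mu\in M_i$, a power of $\ee(w_i\cdot\mu)$ lies in $E_{i-1}$. Hence $a_i,b_i\ge0$.

Apply \eqref{eq:Ax} to a basis of $\mathcal V_N/\C$ consisting of functions $w_l\cdot\mu$. The differentials of the elements of the field in \eqref{eq:Ax} span a $\K$-space of dimension $\varrho$, while those of $E_N$ span one of dimension $dN$. So $E_N$ has transcendence degree at least $dN-\varrho$ over that field. It follows that
\begin{equation}\label{eq:budget}
\td E_N\ge dN+\sum_ir_i,\qquad\text{that is,}\qquad\sum_{i=1}^N(a_i+b_i)\le\td E_0 .
\end{equation}

\emph{Step 2: every zero costs at least one.} Divide the nodes into classes modulo $M_i$. Call the index $i$ \emph{null} if $\sum_{j\in\mathcal C}P_j(w_i)\ee(x_j\cdot w_i)=0$ in $\K$ for every class $\mathcal C$. We make two observations.
\begin{itemize}
\item If $i$ is not null, then $b_i\ge1$. Indeed, take a basis of a complement of $M_i$. Then $F(w_i)=0$ is a Laurent polynomial relation among the $r_i$ corresponding exponentials, with one monomial for each class. Its coefficients are algebraic over $E_{i-1}(w_i)$ and not all zero.
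\item If $M_i\ne0$, or $P_j(w_i)=0$ for some $j$, then $a_i\ge1$, because $w_i$ satisfies a nontrivial polynomial equation over $E_{i-1}$. This applies to every null index.
\end{itemize}
Thus $a_i+b_i\ge1$ for all $i$. With the small base field, \eqref{eq:budget} gives $N\le dr+2n-1$. Therefore $r>\zeta$.

\emph{Step 3: a zero which is not null costs two.} Use the large base field, and suppose that $a_i=0$. Then $M_i=0$ and all $P_j(w_i)\ne0$. Identify $M$ with $\Z^r$, and let $u\in\K^r$ be the vector of exponentials $\ee(w_i\cdot\mu)$ of the basis elements. The equation $F(w_i)=0$ and its complex conjugate say that $u$ is a common zero of
\[
\sum_jP_j(w_i)X^{x_j}\qquad\text{and}\qquad\sum_j\overline{P_j(w_i)}X^{-x_j}.
\]
These are Laurent polynomials over $E_{i-1}(w_i)$. Their Newton polytopes are $\Pi$ and $-\Pi$, where $\Pi$ has dimension $r$ and at most $2\zeta<2r$ vertices.

The prime ideal of $u$ over $E_{i-1}(w_i)$ has height $b_i\ge1$. If $b_i=1$, it is generated by one polynomial which is not a monomial and divides both polynomials above. Its Newton polytope would be a common summand of $\Pi$ and $-\Pi$, contrary to Lemma~\ref{lem:poly}. So $b_i\ge2$.

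Together with Step 2, this gives $a_i+b_i\ge2$ unless $i$ is null and $a_i=1$. Since $2N>d(2\zeta-1)+4n-2$, inequality \eqref{eq:budget} forces such an index to exist.

\emph{Step 4: null indices when $d=1$.} Return to the small base field, and let $\iota$ be the first null index. Suppose it has $c_1$ classes with one node and $c_2$ larger classes. Then $c_2\le\zeta$. Also $r_\iota\le c_1+c_2-1$, since the classes generate $M/M_\iota$ and one of them is zero.

Let the column $\boldsymbol\mu$ be a basis of $M_\iota$, and $\boldsymbol\mu'$ a basis of a complement. By the definition of $M_\iota$,
\[
\Big(w_\iota I-\sum_{l<\iota}w_lA_l\Big)\boldsymbol\mu=\mathbf c+\sum_{l<\iota}w_lA_l'\boldsymbol\mu'
\]
with rational matrices $A_l,A'_l$ and a constant vector $\mathbf c$. The determinant on the left is monic in $w_\iota$, hence nonzero in $\K$. So the nodes have transcendence degree at most $r_\iota$ over $\C(w_1,\dots,w_\iota)$.

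For each class consisting of a single node $x_j$ we have $P_j(w_\iota)=0$. Then $\deg P_j\ge1$, and the constant term of $P_j$ is determined by $w_\iota$ and its other coefficients. So the coefficients have transcendence degree at most $2n-1-c_1$ over the same field. Altogether,
\[
\td E_0(w_1,\dots,w_\iota)\le\iota+2n+\zeta-2 .
\]
The indices below $\iota$ are not null, so adjoining the exponentials with $i\le\iota$ adds at most $\sum_{i\le\iota}r_i-(\iota-1)$. By Step 2, each later index adds at most $r_i$. Hence $\td E_N\le2n+\zeta-1+\sum_ir_i$, which contradicts \eqref{eq:budget}.

\emph{Step 5: null indices when $d\ge2$.} Take the null index $i$ with $a_i=1$ from Step 3. The $P_j=\alpha_j$ are nonzero constants in the frequency variable. So each class has at least two nodes, and there are $c\le n$ classes.

Two $\K$-independent vectors in $M_i$ would give $a_i\ge2$. Hence $M_i\subset\K\mathbf v$ for a vector $\mathbf v$ with one coordinate equal to $1$. Shrinking the ball, write $x_j=z_{\mathcal C}+t_j\mathbf v$, where $z_{\mathcal C}$ is a chosen node of the class $\mathcal C\ni j$, and $z_{\mathcal C}=0$ for the class of $x_1$. With $\theta=\mathbf v\cdot w_i$, nullity reads $\sum_{j\in\mathcal C}\alpha_j\ee(t_j\theta)=0$. In each class, solve this for one amplitude other than $\alpha_1=1$.

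All nodes and amplitudes are now holomorphic expressions in $z_{\mathcal C}$, $\mathbf v$, $t_j$, $\theta$ and the remaining amplitudes. Their differentials therefore span a $\K$-space of dimension at most
\[
d(c-1)+(d-1)+(k-c)+1+(k-c-1)=(d-2)c+2k-1\le N-1.
\]
On the other hand, fix $l\le N$. Since $F\not\equiv0$, some partial derivative $G$ of $F$ in the frequency variable, possibly $F$ itself, has $G(w_l)=0$ and $\nabla G(w_l)\ne0$ over $\K$. Differentiating the identity $G(w_l)=0$ shows that $\nabla G(w_l)\cdot dw_l$ lies in the above span. These $N$ forms are independent, a contradiction.
\end{proof}

\subsection{Zeros at arbitrary points}

Let $\mathcal R=\R((\tau^\R))$ be the field of Hahn series, with valuation $v$. The valuation of a vector is the least valuation of its entries. Let $\R_{\rm an}$ be the real field with restricted analytic functions. We use three known facts.
\begin{enumerate}
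\item[(F1)] With analytic functions evaluated by their Taylor series, $\mathcal R$ is an elementary extension of $\R_{\rm an}$ \cite[Sect.~2]{DMM}.
\item[(F2)] Let $y\in\mathcal R^s$ have nonzero entries with $\Q$-linearly independent valuations. Then every subset of $\R^s$ definable in $\R_{\rm an}$ whose extension to $\mathcal R$ contains $y$ has nonempty interior. This is the valuation inequality \cite[Sect.~3]{DMM}, \cite[Sect.~5]{vdD}.
\item[(F3)] If $\Phi$ is real-analytic on $\R^s$ and $\Phi(0)=0$, then $\operatorname{dist}(p,\Phi^{-1}(0))^\kappa\le C|\Phi(p)|$ for $|p|\le1$, with some $C$ and some integer $\kappa\ge1$. This is the {\L}ojasiewicz inequality \cite{BM}.
\end{enumerate}

\begin{prop}\label{prop:lower}
Let $\ell_1,\dots,\ell_\zeta$ be odd positive integers with sum $n$, and let $N=2n+d\zeta-1$. For any $w_1,\dots,w_N\in\R^d$, some function of the form \eqref{eq:real}, not identically zero, vanishes at all the $w_i$.
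\end{prop}

\begin{proof}
\emph{Step 1: aliasing supplies an extra dimension.} Put $Lx=(w_i\cdot x)_i\in\R^N$. If $Lx\in\Z^N$ for some $x\ne0$, the function $\sin(2\pi x\cdot w)$ will do. Assume that there is no such $x$.

Let $V$ be the smallest subspace defined over $\Q$ which contains $L\R^d$. It contains nonzero integer vectors, so $V=L\R^d\oplus Y$ with $q:=\dim Y\ge1$. By Kronecker's theorem,
\[
\Gamma:=Y\cap(L\R^d+\Z^N)
\]
is dense in $Y$. Fix an identification of $Y$ with $\R^q$.

For $p=(p_1,\dots,p_\zeta)\in V^\zeta$, write $y_j$ for the $Y$-component of $p_j$. Let $A(p)$ be the real $N\times2n$ matrix with columns
\[
\big(w_i^\nu\cos2\pi p_{j,i}\big)_{i},\qquad\big(w_i^\nu\sin2\pi p_{j,i}\big)_{i}\qquad(j\le\zeta,\ 0\le\nu<\ell_j).
\]
When $d\ge2$, only $\nu=0$ occurs and $w_i^0$ means $1$. Let $\Phi(p)$ be the sum of the squares of the maximal minors of $A(p)$. Note that $\Phi(0)=0$.

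Call $p$ a \emph{solution} if $\Phi(p)=0$, all $|p_{j,i}|<\frac14$, and the $2\zeta$ vectors $\pm p_j$ are distinct. It suffices to find a solution with all $y_j\in\Gamma$. Indeed, then $p_j\equiv Lx_j$ modulo $\Z^N$ for some $x_j\in\R^d$, and the $\pm x_j$ are distinct. A nonzero vector in the kernel of $A(p)$ gives the required function.

\emph{Step 2: an approximate solution of odd degree.} Choose $\Q$-linearly independent numbers $\gamma_{jl}\in(1,2)$ for $j\le\zeta$, $l\le q$. Let $\mathcal G$ be the group of their linear combinations whose coefficients are fractions with even numerator and odd denominator. Put $\mathcal F=\R((\tau^{\mathcal G}))\subset\mathcal R$.

The field $\mathcal F$ has no proper extension of odd degree. Indeed, it is henselian with residue characteristic zero, so the degree of a finite extension is the residue degree times the ramification index. An odd residue degree over $\R$ equals $1$. So does an odd ramification index, as $\mathcal G$ is divisible by every odd integer.

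Set $\rho_j=\tau^{\gamma_{j1}}$ and $\mathbf b_j=(1,\tau^{2\gamma_{j2}},\dots,\tau^{2\gamma_{jq}})\in Y\otimes\mathcal F$. Note that $\rho_j^2\in\mathcal F$. For $z=(t,\eta)$ with $d+1$ coordinates, let $\pi_j(z)=Lt+\eta\mathbf b_j$, and let $|z|^2$ be the sum of the squares of the coordinates. For an integer $m$ to be chosen, define, with entrywise powers,
\[
c_j(z)=\sum_{s=0}^m\frac{(-1)^s(2\pi)^{2s}\rho_j^{2s}}{(2s)!}\pi_j(z)^{2s}|z|^{2m-2s},\qquad
s_j(z)=\sum_{s=0}^m\frac{(-1)^s(2\pi)^{2s+1}\rho_j^{2s}}{(2s+1)!}\pi_j(z)^{2s+1}|z|^{2m-2s}.
\]
These are vectors of forms over $\mathcal F$, of degrees $2m$ and $2m+1$. Substitute $c_j(z_j)$ and $s_j(z_j)$ for the cosines and sines in $A$. On $X=(\mathbb P^d_{\mathcal F})^\zeta$, with hyperplane classes $H_j$, the resulting matrix defines a map
\[
\mathcal E=\bigoplus_j\big(\mathcal O(-2mH_j)\oplus\mathcal O(-(2m+1)H_j)\big)^{\oplus\ell_j}\longrightarrow\mathcal O^N .
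\]
Let $Z\subset X$ be the closed set where its columns are dependent. Off $Z$, the cokernel is a vector bundle of rank $d\zeta-1$. So the component of $c(\mathcal E)^{-1}$ of codimension $d\zeta$ restricts to zero there. By the exact sequence of Chow groups $A_0(Z)\to A_0(X)\to A_0(X\setminus Z)$ \cite[Prop.~1.8]{Fulton}, this component is represented by a zero-cycle on $Z$.

Modulo $2$ we have $c(\mathcal E)^{-1}=\prod_j(1-H_j)^{-\ell_j}$. The degree of the cycle is therefore congruent to $\prod_j\binom{\ell_j+d-1}{d}$. This product equals $\prod_j\ell_j$ if $d=1$, and $1$ if $d\ge2$. It is odd, so $Z$ has a closed point of odd degree, and hence a point $(z_1,\dots,z_\zeta)$ over $\mathcal F$.

The leading term of $|z_j|^2$ is a positive multiple of $\tau^{2\gamma}$ with $\gamma\in\mathcal G$. So $|z_j|^2$ is a square in $\mathcal F$, and we may assume that $|z_j|^2=1$. Put $p_j=\rho_j\pi_j(z_j)$. Then $c_j(z_j)$ and $\rho_js_j(z_j)$ are Taylor polynomials of $\cos2\pi p_j$ and $\sin2\pi p_j$, with remainders of valuation greater than $m$. Consequently
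\begin{equation}\label{eq:vals}
v(\Phi(p))\ge m,\qquad v(p_j)=\gamma_{j1},
\end{equation}
and either $y_j=0$ or
\begin{equation}\label{eq:parity}
v(y_{j1})\in\gamma_{j1}+\mathcal G,\qquad v(y_{jl})=v(y_{j1})+2\gamma_{jl}\quad(l\ge2).
\end{equation}

\emph{Step 3: an exact solution over $\mathcal R$.} For $S\subset\{1,\dots,\zeta\}$, let $V_S\subset V^\zeta$ be the subspace on which $y_j=0$ for all $j\notin S$. Choose one exponent $\kappa$ for which (F3) holds for $\Phi$ on every $V_S$. Let $T_0=0$ and $T_{\nu+1}=\kappa(T_\nu+4)$, and take $m=T_{\zeta+1}$ in Step 2.

One of the $\zeta+1$ intervals $(T_\nu,T_{\nu+1}]$, $0\le\nu\le\zeta$, contains none of the numbers $v(y_{j1})$. For this $\nu$ let $S=\{j:v(y_{j1})\le T_\nu\}$. Replace $y_j$ by zero for $j\notin S$. This gives a point $\tilde p$ of $V_S\otimes\mathcal R$ with $v(p-\tilde p)>T_{\nu+1}$, so $v(\Phi(\tilde p))\ge T_{\nu+1}$.

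By (F3) and (F1), there is $p'\in V_S\otimes\mathcal R$ with $\Phi(p')=0$ and $v(p'-p)\ge T_\nu+4$. By \eqref{eq:vals}, the valuations $v(p_j')=\gamma_{j1}$ are positive, finite and distinct. So $p'$ is a solution over $\mathcal R$. For $j\in S$ we have $v(y_{jl})<T_\nu+4$, so \eqref{eq:parity} also holds for $y'_j$.

\emph{Step 4: a real solution with $y_j\in\Gamma$.} The $q|S|$ numbers $v(y'_{jl})$, $j\in S$, have the same $\Q$-span as the numbers $v(y'_{j1})$ and $\gamma_{jl}$ with $j\in S$, $l\ge2$. By \eqref{eq:parity}, an integer relation among the latter, with coprime coefficients $n_{jl}$, would give $\sum n_{jl}\gamma_{jl}\in\mathcal G$. Then all $n_{jl}$ would be even, which is impossible. So the $v(y'_{jl})$ are independent.

By (F2), the tuples $(y_j)_{j\in S}$ which come from real solutions in $V_S$ form a set with nonempty interior. This set meets $\Gamma^S$. If $S$ is empty, (F1) gives a real solution in $V_S$ directly. Since $0\in\Gamma$, the proof is complete.
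\end{proof}

For one cluster, a winding number argument of Maslov index type removes the parity condition.

\begin{prop}\label{prop:single}
For any real $w_1<\dots<w_{2n}$ there are $x>0$ and nonzero polynomials $P_1,P_2$ of degree less than $n$ such that $P_1(w_i)=P_2(w_i)\ee(xw_i)$ for all $i$.
\end{prop}

\begin{proof}
Let $\beta_i=\prod_{k\ne i}|w_i-w_k|^{-1/2}$. If $\deg P<n$, the divided difference of $|P|^2$ of order $2n-1$ vanishes, that is, $\sum_i(-1)^i|\beta_iP(w_i)|^2=0$. So the map $J$ which sends $(\beta_iP(w_i))_{i\text{ odd}}$ to $(\beta_iP(w_i))_{i\text{ even}}$ is unitary on $\C^n$.

Let $D_o(x)$ and $D_e(x)$ be the diagonal matrices with entries $\ee(xw_i)$, for odd and even $i$ respectively. The unitary matrix $J^{-1}D_e(x)JD_o(x)^{-1}$ has determinant $\ee(\sigma x)$, where $\sigma=\sum_i(w_{2i}-w_{2i-1})>0$. Suppose that $1$ is not an eigenvalue for any $x>0$. Then the sum of the arguments of the eigenvalues, taken in $(0,2\pi)$, is a bounded continuous argument of $\ee(\sigma x)$ on $(0,\infty)$. This is impossible.

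So for some $x>0$ the matrix fixes a vector $u\ne0$. Take $P_1$ and $P_2$ to be the polynomials whose weighted values at the odd points are $u$ and $D_o(x)^{-1}u$.
\end{proof}

\subsection{Proofs of the theorems}

We use the following compactness principle. Consider the solutions $G$ of
\begin{equation}\label{eq:ode}
\prod_{j=1}^m\Big(\frac{d}{dw}-2\pi\ii\xi_j\Big)G=0,
\end{equation}
with all $\xi_j$ in a fixed compact interval. Those of unit norm, in $L^2[-1,1]$ or in $L^\infty[-1,1]$, form a compact subset of $C^m[-1,1]$. This holds because $G$ depends continuously on $\xi$ and on its initial data, which can be normalized to the unit sphere. We also put
\[
\varphi_\delta(w)=\frac{\ee(\delta w)-1}{2\pi\ii\delta},
\]
which tends to $w$ uniformly on $[-1,1]$ as $\delta\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $W$ satisfy the conclusion of Proposition~\ref{prop:upper}, and suppose that Definition~\ref{def:lossless} fails for some $\Omega$. Then there are pairs $f_1,f_2\in\mathcal S(n,\zeta,1/s)$, $s\to\infty$, for which $F_s(w)=(\hat f_1-\hat f_2)(\Omega w)$ has unit maximum norm on $[-1,1]$ and tends to zero on $W$.

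Each $F_s$ solves \eqref{eq:ode} with $m=2n$, where the $\xi_j$ are the nodes multiplied by $\Omega$, with repetitions if necessary. Along a subsequence, $F_s$ converges to a nonzero solution of a limiting equation with at most $2\zeta$ distinct $\xi_j$. This limit is of type $(2n,2\zeta)$ and vanishes on $W$, a contradiction.

(b) This follows from Theorem~\ref{thm:fail}, proved below, on letting $\Delta\to0$.

(c) Adding points to a lossless pattern keeps it lossless, so consider $|W|=2n+\zeta-1$. If $\zeta=1$, apply Proposition~\ref{prop:single}. If $n-\zeta$ is even, apply Proposition~\ref{prop:lower} with the sizes $n-\zeta+1,1,\dots,1$. In both cases we obtain $G_1\ne G_2$ of type $(n,\zeta)$ which agree on $W$.

Replace the argument of each polynomial factor by $\varphi_\delta(w)$. For a fixed large $\Omega$ and small $\delta$, the resulting functions are $\hat f_1(\Omega w)$ and $\hat f_2(\Omega w)$ with $f_1,f_2\in\mathcal S(n,\zeta,n\delta/\Omega)$. As $\delta\to0$, the left side of \eqref{eq:lossless} has a positive limit and the right side tends to zero. So $W$ is not lossless.

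In the remaining cases $\zeta\ge2$ and $n-(\zeta-1)$ is even. A pattern which is lossless for $(n,\zeta)$ is also lossless for $(n,\zeta-1)$, so it has at least $2n+\zeta-1$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $G(w)=\hat f(\Omega w)$, and define $\tilde G$ from $\tilde f$ in the same way. Then $|G-\tilde G|\le2\epsilon$ on $W$. The function $G(w)\ee(-\Omega x_1w)$ solves \eqref{eq:ode} with $m=n$ and $\xi_j\in[0,R]$. Applying all factors of \eqref{eq:ode} but the $j$th, and using compactness, gives
\begin{equation}\label{eq:size}
\max_j|\alpha_j|\prod_{k\ne j}\Omega|x_j-x_k|\le C_{n,R}\|G\|_{L^2[-1,1]} .
\end{equation}
The Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$. So there is $T'=T'(n,R)$ such that $\Omega|x_1-\tilde x_1|\ge T'$ implies $|\langle G,\tilde G\rangle|\le\frac12\|G\|_2\|\tilde G\|_2$, and hence $\|G-\tilde G\|_2\ge\frac12\|G\|_2$.

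Put $T=T'+R$ and $h_\Omega=\min\{h(\Omega),Th(T)/\Omega\}$. By \eqref{eq:lossless}, $\|G-\tilde G\|_2\le3C(\Omega)\epsilon$. By \eqref{eq:noise} and \eqref{eq:size}, this is less than $\frac12\|G\|_2$ if $c_\Omega$ is small enough. Hence $\Omega|x_1-\tilde x_1|<T'$, and the nodes of both signals lie in one interval of length $T/\Omega$.

Translate this interval to be centered at the origin, which does not change $|G-\tilde G|$, and multiply the nodes by $\Omega/T$. Inequality \eqref{eq:lossless} at bandwidth $T$ gives $\|G-\tilde G\|_\infty\le2C_*\epsilon$, with $C_*=C(T)$.

We finish as in \cite[Prop.~2.4]{BGY}. The average of the two Fourier transforms is valid data on the whole band for both $f$ and $\tilde f$, at noise level $C_*\epsilon$. On this data any algorithm errs by at least $\frac12|x_j-\tilde x_j|$ for one of the two signals. The same applies to the amplitudes.
\end{proof}

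\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $N=2n+\zeta-1$. Put $P_j^0=(w+\ii)^{\ell_j-1}$ for $j>1$ and $P_1^0=B(w+\ii)^{\ell_1-1}$, with $B>0$ so large that $|P_1^0|>\sum_{j>1}|P_j^0|$ on $[-1,1]$. For $w\in(-1,1)$ and unimodular $u_2,\dots,u_\zeta$, define
\[
\chi=\re\sum_{j>1}P_j^0(w)u_j,\qquad u_1=\frac{-\chi+\ii\sqrt{|P^0_1(w)|^2-\chi^2}}{P^0_1(w)} .
\]
Then $|u_1|=1$ and $\re\sum_jP_j^0(w)u_j=0$.

Consider the real vector space of tuples $Q_j=\dot P_j+2\pi\ii t_jwP_j^0$, with $\deg\dot P_j<\ell_j$ and $t_j\in\R$. It has dimension $N+1$. Suppose that $\re\sum_jQ_j(w)u_j$ vanishes for all $(w,u_2,\dots,u_\zeta)$. Change the signs of $u_2,\dots,u_\zeta$ and add the two identities. This shows that $\theta=Q_1/P_1^0$ is real on $(-1,1)$.

A real rational function whose only possible finite pole is $-\ii$ is a polynomial. Here it has degree at most one and its linear coefficient is $2\pi\ii t_1$, so it is constant. Now $\re\sum_{j>1}(Q_j-\theta P_j^0)u_j\equiv0$, and therefore $Q=\theta P^0$.

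Thus the analytic functions $\re\sum_jQ_j(w)u_j$ span a space of dimension $N$. Some $N$ point evaluations are independent on it. Keep the values of $u_2,\dots,u_\zeta$ at these points and vary $w_1,\dots,w_N$. By analyticity, the evaluations stay independent for almost every $W$. For such $W$ we have found unimodular numbers $u_{ij}$ for which the map
\[
(P,t)\longmapsto\Big(\re\sum_jP_j(w_i)\ee(t_jw_i)u_{ij}\Big)_{i\le N}
\]
vanishes at $(P^0,0)$ and has surjective differential there. Every sufficiently small $C^1$ perturbation of this map has a zero near $(P^0,0)$. We may require that $|t_j|\le\frac12$ at this zero, and that the coefficients of $P_j$ are within $\frac12$ of those of $P_j^0$.

Almost every $W$ is also $\Q$-linearly independent. By Kronecker's theorem we can then fix $\xi_1\ge D+1$ and $\xi_{j+1}\ge\xi_j+D+2$ with all $\ee(\xi_jw_i)$ as close to $u_{ij}$ as needed. For every small $\delta>0$ we obtain a function
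\[
G(w)=\sum_jP_j(\varphi_\delta(w))\,\ee\big((\xi_j+t_j)w\big)\qquad\text{with }\re G=0\text{ on }W .
\]
Its nodes are $\xi_j+t_j+\nu\delta$, $0\le\nu<\ell_j$. By the binomial formula, their amplitudes have modulus $\asymp\delta^{1-\ell_j}$.

Take $\delta=\Omega\Delta$ and $R=\xi_\zeta+2$, and define $f$ by $\hat f(\Omega w)=\delta^{\min_k\ell_k-1}G(w)$. Then (a) and (b) hold. The mirror image of $f$ has transform $-\overline{\hat f}$, which gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Two different signals with at most $n$ nodes and equal samples exist exactly when an exponential polynomial of type $(2n,2n)$ with constant coefficients vanishes at all the frequencies. Apply Propositions~\ref{prop:upper} and~\ref{prop:lower} with $\zeta=n$ and all $\ell_j=1$.
\end{proof}

\end{document}
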